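# Planning with Primary Effects under Every Subgoal Order: An Exact Condition and Its Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting a planner to the primary effects of operators prunes its search, but may remove solutions. Fink and Yang proposed a test on one-operator plans to guarantee completeness and bounded cost for their planner, Prim-TWEAK. Their test concerns the existence of primary-effect justified plans. We show that the planner may fail even when every solvable problem has an optimal plan of this kind.

We give a condition on one-operator problems that is necessary and sufficient for the planner itself to be complete under every order of subgoals. The condition asks for a strategy in a game rather than a plan, and it determines the worst-case cost increase exactly.

We then show that this change is unavoidable. Completeness is undecidable in finite propositional domains. Verifying a bound on the cost increase is EXPSPACE-complete, and PSPACE-complete when numbers are written in unary.

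## 1 Introduction

A backward-chaining planner branches over the operators that can achieve a subgoal. We can narrow this choice by marking some effects as *primary* and allowing the planner to add an operator only for those effects.

Fink and Yang developed a theory of this restriction [Fink and Yang, 1997]. Their main theorem reduces completeness and solution cost to a test on single operators: the side effects of each operator must be achievable by a *replacing plan*. Fink later built on the same approach [Fink, 2002].

Other researchers have used replacement to remove whole operators [Haslum and Jonsson, 2000; Chrpa *et al.*, 2015]. Behnke and Steinmetz studied the related problem of verifying meta-operators, and proved it PSPACE-complete, and $\Pi_2^P$-complete for plans of polynomial length [Behnke and Steinmetz, 2024].

These conditions ask whether suitable plans *exist*. A planner must also be able to *build* them, and it does not backtrack over the order in which it treats subgoals. For an unrestricted planner, this order is a matter of efficiency [Pollack *et al.*, 1997]. Restrictions such as filter conditions, however, are known to conflict with partial-order planning [Collins and Pryor, 1992]. We show that primary effects cause a similar conflict, and we determine exactly when the planner escapes it.

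### 1.1 Motivating Examples

Informally, a plan is *primary-effect justified* if each of its operators supplies some later precondition or goal through a primary effect.

**Example 1**
A part can be drilled only once. The operators **rough** and **fine**, of costs 1 and 2, both require ¬`hole`. The operator **rough** has the primary effect `hole`. The operator **fine** has the primary effect `precise` and the side effect `hole`.

Every solvable problem has an optimal justified solution: we use **fine** if `precise` must change, and otherwise **rough** or the empty plan. Now let both atoms be initially false, and let the goal require both. If the planner treats `hole` first, it must insert **rough**, and no solution contains this operator. □

**Example 2**
A room can be warmed in two ways, each of cost 1. The operator **stoke** requires `fire`, keeps `fire` as its primary effect, and has the side effect `warm`. The operator **use-heater** has no preconditions and has the primary effects ¬`fire` and `warm`.

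Every solvable problem needs at most one operator. When one is needed, **stoke** is a justified solution if the goal includes `fire`, and **use-heater** is one otherwise. Now take the initial state {`fire`, ¬`warm`} and the goal {`fire`, `warm`}. The only open subgoal is `warm`, so the planner inserts **use-heater**, and the fire cannot be restored. The planner fails under *every* subgoal order. □

### 1.2 Overview of the Results

Both examples pass the test of Fink and Yang with no cost increase. That test therefore does not guarantee completeness of their planner. We obtain two results in its place.

First, we prove a one-operator theorem for the planner itself (Theorem 1). Prim-TWEAK is complete under every subgoal order if and only if every application of an operator has a *replacing strategy*. The costs of these strategies give the exact worst-case cost increase. The idea of testing single operators is due to Fink and Yang. Our contribution is the game, and the proof that its strategies compose however the subgoals are interleaved.

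Second, we determine the complexity of this condition (Theorem 2). Although propositional planning is in PSPACE [Bylander, 1994], completeness of Prim-TWEAK is undecidable, and its cost increase has no computable bound. This remains true when every solvable problem has an almost optimal justified solution. Thus no decidable test on justified plans can characterize completeness of the planner.

Earlier undecidability results for plan-space search use infinite initial states [Chapman, 1987] or recursive task decomposition [Erol *et al.*, 1996]. Ours uses only finitely many ground operators with marked effects. To our knowledge, both results are new.

### 1.3 Outline of the Article

Section 2 describes the planner. Section 3 derives the condition for completeness, and Section 4 analyzes its complexity. Section 5 applies the condition to learning primary effects, and Section 6 summarizes the results.

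## 2 Planning with Primary Effects

We define domains and plans (Section 2.1), recall the earlier condition (Section 2.2), and describe the planner (Section 2.3).

### 2.1 Planning Domains

A *domain* has finitely many atoms and ground operators. An operator $\alpha$ has a consistent set of precondition literals, a consistent set of effect literals, and a positive integer cost. Some of its effects are *primary*; the others are *side* effects.

A *state* is a consistent set of literals. It is *total* if it mentions every atom. If a state $s$ contains the preconditions of $\alpha$, then $\alpha$ is *applicable*, and $\alpha(s)$ denotes the result of overwriting $s$ with the effects of $\alpha$.

A *problem* $(s,G)$ consists of an initial state and a goal state. We fix a family of *legal* initial states that is closed under applying operators. Any such family will do in Section 3; in the examples and in Section 4, it consists of all total states. A problem is legal if its initial state is.

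A *plan* is a finite set of *steps* with a strict partial order $\prec$. Its first step has the effects $s$, and its last step has the preconditions $G$. The other steps, called *inner*, are copies of operators, and the plan's cost is the sum of their costs. The *empty plan* has no inner steps. The words "precedes" and "follows" refer to $\prec$.

A step *touches* a literal $l$ if it has the effect $l$ or $\neg l$. A precondition $l$ of a step $x$ *holds* in a linearization if some step before $x$ touches $l$, and the last such step has the effect $l$. The pair $(x,l)$ is a *flaw* if this precondition fails in some linearization. A plan without flaws is a *solution*. We denote the least cost of a solution by $\mathit{opt}(s,G)$.

We use the ground form of Chapman's truth criterion [Chapman, 1987; Nebel and Bäckström, 1994], and include its short proof.

**Lemma 1** *Let $l$ be a precondition of $x$. The pair $(x,l)$ is not a flaw if and only if*

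1. *some step with the effect $l$ precedes $x$, and*
2. *for every step $z\ne x$ with the effect $\neg l$, either $x\prec z$, or $z\prec w\prec x$ for some step $w$ with the effect $l$.*

**Proof** Suppose that both conditions hold. In any linearization, the first ensures that some step before $x$ touches $l$. The second ensures that the last such step does not have the effect $\neg l$.

If the first condition fails, choose a linearization that puts only the predecessors of $x$ before $x$. If the second fails for $z$, consider the set $\{z,x\}\cup\{w: z\prec w\prec x\}$. It is convex in the order, so some linearization lists it consecutively, from $z$ to $x$. In both cases the precondition fails. □

### 2.2 Justified Plans and Replacing Plans

A totally ordered solution is *primary-effect justified* if every inner step has a primary effect $l$ such that some later step requires $l$ and no step between the two touches $l$.

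Let $\alpha$ be applicable in $s$. A *replacing plan* is a justified plan that starts from $s$, achieves the side effects of $\alpha$, and retains the literals that $\alpha$ leaves unchanged. Fink and Yang state two theorems [Fink and Yang, 1997]:

- Best-first Prim-TWEAK solves every problem that has a justified solution.
- Planning is complete exactly when replacing plans always exist. If they cost at most $C\ge1$ times as much as the replaced operators, the cost increase is at most $C$.

The operator $\alpha$ itself achieves the goal of its replacing plan. Hence, if every solvable problem has a justified solution within a factor $C$ of optimal, the domain passes their test with the bound $C$. Example 2 therefore contradicts the first statement, and also the second when it is read as a statement about the planner. We use neither of them.

### 2.3 The Prim-TWEAK Planner

Figure 1 restates the algorithm of Fink and Yang in our notation.

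> 1. If the current plan has no flaws, return it.
> 2. Select one flaw $(x,l)$. *This is not a branching point.*
> 3. Branch over the choices of a step $y$, and add the constraint $y\prec x$. The step $y$ is either
>    (A) an existing step with the effect $l$, or
>    (B) a new step with the *primary* effect $l$.
> 4. For every step $z\neq x$ with the effect $\neg l$ that neither precedes $y$ nor follows $x$, branch over the constraints
>    (A) $z\prec y$; (B) $x\prec z$; (C) $z\prec w\prec x$, where $w$ is a step with the effect $l$.
> 5. Every resulting acyclic plan is a child of the current plan.

Figure 1: Expanding a node in Prim-TWEAK.

The planner starts with the empty plan and always expands a cheapest open node. Every child adds a step or a constraint, so only finitely many nodes lie below any cost bound.

A *selection rule* is any method of making the choice in line 2. It may depend on the whole history of the search. Since the algorithm leaves this choice open, a guarantee for the algorithm must cover all rules.

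**Definition 1** *Let $W(s,G)$ be the supremum, over all selection rules, of the cost of the solution returned for $(s,G)$, where failure counts as $\infty$. The planner is* complete *if it solves every solvable legal problem under every rule. Its* cost increase *$C^*$ is the least $C\ge1$ such that $W(s,G)\le C\cdot\mathit{opt}(s,G)$ for all solvable legal problems, or $\infty$ if there is no such $C$.*

## 3 Completeness and Cost Increase

We describe the planner's behavior by a game (Section 3.1), show that strategies in this game compose (Section 3.2), and derive the main condition (Section 3.3).

### 3.1 Replies and Strategies

In the game, an opponent points to a flaw and the planner must remove it. For convenience, we let the planner add any ordering constraints it wishes.

**Definition 2** *A* reply *to a flaw $(x,l)$ of a plan $P$ is a plan $Q$ for the same problem such that*

1. *$Q$ contains all steps and constraints of $P$;*
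2. *$Q$ has at most one new step, and such a step precedes $x$ and has the primary effect $l$;*
3. *$(x,l)$ is not a flaw of $Q$.*

**Definition 3** *A $k$-strategy is a set of plans, each of cost at most $k$, such that every flaw of every member has a reply in the set. A plan is $k$-safe if it belongs to some $k$-strategy. A strategy* for a problem *is one that contains the problem's empty plan.*

A union of $k$-strategies is a $k$-strategy. Therefore,

$$P \text{ is } k\text{-safe}\iff \mathit{cost}(P)\le k\text{ and every flaw of }P\text{ has a }k\text{-safe reply}.\tag{1}$$

A reply strictly extends a plan, and a plan of cost at most $k$ has at most $k$ inner steps. Thus, following $k$-safe replies always ends in a solution.

We next show that the freedom to add extra constraints gives the planner no advantage over Figure 1.

**Lemma 2** *Suppose that Prim-TWEAK selects a flaw of $P$. Every resulting child is a reply to this flaw. If the flaw has a $k$-safe reply, then some child is $k$-safe.*

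**Proof** Let the flaw be $(x,l)$. Lines 3 and 4 establish the two conditions of Lemma 1, which proves the first claim.

Let $Q$ be a $k$-safe reply. If $Q$ has a new step, take it as $y$. Otherwise, take any step with the effect $l$ that precedes $x$ in $Q$. By Lemma 1, for each $z$ in line 4, one of the offered constraints holds in $Q$. These choices produce a child $P'$ with the same steps as $Q$ and a subset of its constraints.

Consider a flaw of $P'$. If it is not a flaw of $Q$, then $Q$ is a $k$-safe reply to it. Otherwise, it has a $k$-safe reply as a flaw of $Q$, and this reply also serves for $P'$. By (1), $P'$ is $k$-safe. □

**Lemma 3** *$W(s,G)\le k$ if and only if $(s,G)$ has a $k$-strategy. If $W(s,G)=\infty$, then the planner fails under some rule.*

**Proof** Suppose that the empty plan is $k$-safe. By Lemma 2, under any rule, some open node is $k$-safe until the search returns. The planner therefore takes only nodes of cost at most $k$. There are finitely many of them, so it returns a solution of cost at most $k$.

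Suppose that the empty plan is not $k$-safe. By (1), every plan of cost at most $k$ that is not $k$-safe has a flaw with no $k$-safe reply. Let the rule select such a flaw. Then no node is $k$-safe, so no node is a solution of cost at most $k$.

Finally, call a plan *safe* if it is $k$-safe for some $k$. A plan has finitely many flaws, so an unsafe plan has a flaw with no safe reply. If $W(s,G)=\infty$, the empty plan is unsafe, and selecting such flaws keeps all nodes unsafe. None of them is a solution. □

### 3.2 Composing Strategies

The opponent may move freely among different parts of a plan, so we cannot finish one part before starting the next. The following lemma shows that this does not matter.

**Lemma 4** *For all states $s$, $t$, and $G$,*
$$W(s,G)\le W(s,t)+W(t,G).$$

**Proof** Intuitively, we play two games at once. When the second strategy relies on a literal of its initial state $t$, we present that literal to the first strategy as a goal. The first strategy accepts its goals in any order.

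For plans $P_1$ for $(s,t)$ and $P_2$ for $(t,G)$, define a plan $P_1P_2$ for $(s,G)$. It omits the last step of $P_1$ and the first step of $P_2$, and orders the rest of $P_1$ before the rest of $P_2$. Its linearizations are the concatenations of linearizations of the two parts.

We show that the plans $P_1P_2$, with $P_1$ being $k_1$-safe and $P_2$ being $k_2$-safe, form a $(k_1+k_2)$-strategy. The inequality then follows from Lemma 3.

Let $(x,l)$ be a flaw of such a plan. If $x$ belongs to the first part, then $(x,l)$ is a flaw of $P_1$. It has a $k_1$-safe reply $Q_1$, and $Q_1P_2$ is the required reply.

Suppose that $x$ belongs to the second part. If $(x,l)$ is a flaw of $P_2$, let $Q_2$ be a $k_2$-safe reply; otherwise, let $Q_2=P_2$. In either case, $(x,l)$ is not a flaw of $Q_2$.

*Case 1: an inner step of $Q_2$ with the effect $l$ precedes $x$.* The first part then cannot influence this precondition, so $P_1Q_2$ is a reply.

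*Case 2: there is no such step.* Then $Q_2$ has no new step, and $l\in t$ by Lemma 1. Thus $l$ is a goal of $P_1$. If this goal is a flaw, let $Q_1$ be a $k_1$-safe reply to it; otherwise, let $Q_1=P_1$.

The plan $Q_1Q_2$ has at most one new step, which precedes $x$ and has the primary effect $l$. Consider any of its linearizations. If a step of the second part touches $l$ before $x$, the precondition holds because it is not a flaw of $Q_2$. Otherwise, it holds because the goal $l$ is not a flaw of $Q_1$. Hence $Q_1Q_2$ is a reply. □

### 3.3 Condition for Completeness

Let $\alpha$ be applicable in a legal state $s$. A *replacing strategy* for $(s,\alpha)$ is a $k$-strategy, for some $k$, for the problem $(s,\alpha(s))$. Its goal is the whole resulting state, including the primary effects. By Lemma 3, the least possible $k$ is $W(s,\alpha(s))$. We set

$$C_{\max}=\max_{(s,\alpha)}\frac{W(s,\alpha(s))}{\mathit{cost}(\alpha)}.$$

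**Theorem 1**

**Completeness:** *Prim-TWEAK is complete if and only if every operator has a replacing strategy in every legal state where it is applicable.*

**Cost increase:** *$C^*=\max(1,C_{\max})$.*

**Individual problems:** *Whether or not the planner is complete, if a totally ordered solution of $(s_0,G)$ passes through the states $s_0,\dots,s_n$, then*
$$W(s_0,G)\le\sum_{i=1}^n W(s_{i-1},s_i).\tag{2}$$

**Proof** Since $G\subseteq s_n$, we have $W(s_n,G)=0$. Repeated use of Lemma 4 gives (2).

Suppose that all replacing strategies exist. There are finitely many pairs $(s,\alpha)$, so $C_{\max}$ is finite. Apply (2) to a linearization of an optimal solution of a legal problem. All its states are legal, so $W(s_0,G)\le C_{\max}\cdot\mathit{opt}(s_0,G)$. The planner is therefore complete, and $C^*\le\max(1,C_{\max})$.

Conversely, $(s,\alpha(s))$ is a legal problem with a solution of cost $\mathit{cost}(\alpha)$. If it has no strategy, then by Lemma 3 the planner fails on it under some rule, and $C^*=C_{\max}=\infty$. Otherwise, $W(s,\alpha(s))\le C^*\cdot\mathit{cost}(\alpha)$. Hence $C^*\ge\max(1,C_{\max})$. □

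**Example 3**
In the robot domain of Fink and Yang, **go** moves the robot to an adjacent room, and **throw** sends a ball from the robot's room to an adjacent room. Each costs 2; let all their effects be primary. The operator **carry-ball** moves both and costs 3.

A replacing strategy for **carry-ball** consists of four plans: the empty plan, (**throw**), (**go**), and (**throw**, **go**). We answer a flaw concerning the ball by adding **throw**, and a flaw concerning the robot by adding **go**. Thus **carry-ball** contributes at most $4/3$ to $C_{\max}$. In Example 1, by contrast, **fine** has no replacing strategy when both atoms are false. □

### 3.4 Testing the Condition

When replacements are short, finding a strategy costs little more than enumerating candidate replacing plans.

**Lemma 5** *Suppose that the domain has $L$ operators, each of cost at least $c$, and let $n=\lfloor k/c\rfloor$. We can decide whether $W(s,G)\le k$ in time $(L+1)^n\,2^{O(n^2)}$ times a polynomial in the input size. We can also decide it in space polynomial in $n$ and the input size.*

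**Proof** We evaluate (1) recursively, recognizing flaws by Lemma 1 and numbering the inner steps in order of insertion. There are at most $(L+1)^n2^{n^2}$ plans within the cost bound, and each has at most $(L+1)2^{n^2}$ candidate replies. Storing the computed values gives the time bound. Every reply adds a step or a constraint, so the recursion has depth $O(n^2)$, and depth-first evaluation gives the space bound. □

## 4 Complexity of the Condition

We now show that the game cannot be replaced by a search for justified plans. Fix a rational $\epsilon>0$. We call a domain *$\epsilon$-justified* if every solvable legal problem has a justified solution within the factor $1+\epsilon$ of optimal. Such domains pass the test of Fink and Yang with the bound $1+\epsilon$.

**Theorem 2**

**Individual problems:** *For every selection rule, it is undecidable whether Prim-TWEAK with this rule solves a given problem in a given domain.*

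**Completeness:** *Completeness of Prim-TWEAK is recursively enumerable and as hard as the halting problem. No computable function of the domain's size bounds $C^*$ in the domains where the planner is complete.*

**Cost increase:** *Deciding whether $C^*\le C$, for a given integer $C$, is EXPSPACE-complete. It is PSPACE-complete if $C$ and the costs are written in unary.*

*The lower bounds in the last two parts hold even for $\epsilon$-justified domains.*

We describe a model of computation (Section 4.1), simulate it by a single problem (Section 4.2), and make the completeness of a whole domain depend on that problem (Section 4.3). We combine these steps in Section 4.4.

### 4.1 Queue Automata

A *queue automaton* has finitely many control states, symbols, and instructions. An instruction leads from a source state to a target state and is of one of two *kinds*. A *write* appends a given symbol to the queue, and a *read* removes a given symbol from its front.

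Every control state has a collection of *menus*. A menu is a set of instructions leaving that state: either a single read or a possibly empty set of writes.

Two players start in a state $q_0$ with an empty queue. In each round, Eve chooses a menu of the current state. If it is empty, she wins. Otherwise, Adam chooses an instruction from it, and the instruction is executed. Eve loses if she has no menu, if a read does not match the front of the queue, or if the play is infinite.

We require two properties.

- **(Q1)** No play reaches the source of a read with an empty queue.
- **(Q2)** Every instruction has a *parity*. On every path of instructions from $q_0$, the $j$th write and the $j$th read have parity $j\bmod 2$.

Given an alternating Turing machine and an input, the usual simulation of a tape by a queue produces such an automaton in polynomial time. The automaton writes the initial configuration, and then performs each machine step by one rotation of the queue. It reads an unknown symbol by offering one menu for each symbol.

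The automaton chooses a machine transition by writing a marker, which is discarded when read. Universal choices share one menu, and existential choices have separate menus. Acceptance leads to a state with the empty menu. Padding the configuration with blanks ensures (Q1), and two extra bits of control state ensure (Q2).

Eve has a winning strategy exactly when the machine accepts. If it accepts in time $\tau$, she wins within a number of instructions polynomial in $\tau$ and the input length. For a deterministic machine, every menu has at most one instruction.

### 4.2 Simulating an Automaton

Intuitively, a partial plan can store an unbounded queue in the order of its steps. Three operators execute each instruction: **ask** offers a menu, **do** performs an instruction, and **ack** calls for the next menu.

The domain has atoms $a_e,b_e$ for every instruction $e$, an atom $c_q$ for every control state, an atom $v_\gamma$ for every symbol, and atoms $m_0,m_1,u$. In the initial state $s_0$, all atoms are false. The goal is $G_0=\{c_{q_0}\}$.

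Table 1 gives the operators, all of cost 1. In the table, $\pi$ and $\gamma$ are the parity and the symbol of $e$. The set $\mathit{Sig}(e)$ contains:

- $b_e$, and $\neg c_q$ for every $q$;
- for every instruction $f\ne e$ of the same kind as $e$, the literal $\neg b_f$;
- for every such $f$, the literal $a_f$ if $f$ has the parity of $e$, and $\neg a_f$ otherwise.

| Operator | Preconditions | Primary effect | Side effects |
|---|---|---|---|
| **ask**$(q,F)$, for a menu $F$ of $q$ | $a_f,\neg b_f$ for all $f\in F$ | $c_q$ | $u$ |
| **do**$(e)$, for a write $e$ | $\neg u$ | $a_e$ | $\mathit{Sig}(e)$; $m_\pi$; $v_\gamma$; $\neg v_{\gamma'}$ for all $\gamma'\ne\gamma$ |
| **do**$(e)$, for a read $e$ | $\neg u,\ m_\pi,\ \neg m_{1-\pi},\ v_\gamma$ | $a_e$ | $\mathit{Sig}(e)$; $\neg m_\pi$ |
| **ack**$(e)$ | $c_q$, where $q$ is the target of $e$ | $\neg b_e$ | $u$; all $a_f$; all $\neg b_f$ with $f\ne e$ |

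Table 1: The operators that simulate a queue automaton.

We call the **ask** steps, the **ack** steps, and the goal step *control steps*. No precondition of a **do** step is a primary effect of any operator. Hence a new step can be inserted only for a flaw of a control step.

**Lemma 6** *Consider a sequence of replies, starting from the empty plan, in which no control step ever precedes a **do** step. The steps are inserted in the order*
$$\mathbf{ask}(q_0,F_1),\ \mathbf{do}(e_1),\ \mathbf{ack}(e_1),\ \mathbf{ask}(q_1,F_2),\ \mathbf{do}(e_2),\ \mathbf{ack}(e_2),\dots,$$
*where $e_i\in F_i$ and $q_i$ is the target of $e_i$. Every inserted step precedes all older control steps, and every **do** step follows all older **do** steps of its kind. Among the control steps, only the newest can have flaws, and it has none exactly when it is an **ask** step with the empty menu.*

**Proof** We use induction through three phases. The flaws listed in each phase fail in every linearization, so they persist until a step is inserted. Adding constraints never creates a flaw.

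*Phase 1.* The newest control step $x$ is the goal or an **ack** step, with the precondition $c_q$. All **ask** steps follow $x$, so $(x,c_q)$ is a flaw. A reply to it inserts some $y=\mathbf{ask}(q,F)$ before $x$. Every **do** step has the effect $\neg c_q$ and does not follow $x$. By Lemma 1, it precedes $y$.

*Phase 2.* If $F$ is empty, then $y$ has no preconditions. Otherwise, consider the last **do** step of the same kind as $F$, or the initial step if there is none. It makes $a_f$ and $b_f$ false for all $f\in F$, because parities alternate by (Q2). Thus the flaws of $y$ are exactly the pairs $(y,a_f)$ with $f\in F$.

A reply to $(y,a_e)$ inserts $\mathbf{do}(e)$ before $y$. By Lemma 1, the previous last step of this kind, if any, must be separated from $y$ by a step with the effect $a_e$. Only the new step can serve, so it becomes the last of its kind.

*Phase 3.* All members of $F$ have the same parity, so the only flaw of $y$ is now $(y,\neg b_e)$. A reply to it inserts $\mathbf{ack}(e)$, and Lemma 1 forces $\mathbf{do}(e)\prec\mathbf{ack}(e)\prec y$. The new step follows all **do** steps of this kind and supplies every precondition of $y$. Hence $y$ has no flaws, and we return to Phase 1.

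It remains to check that older control steps acquire no flaws. Each of them receives all its preconditions from the next inserted control step. Among the operators, only **do** negates these preconditions, and every later **do** step precedes that supplier. The conditions of Lemma 1 therefore continue to hold. □

**Lemma 7** *If Eve can force a win within $T$ instructions, then $W(s_0,G_0)\le 3T+1$. If she has no winning strategy, then $W(s_0,G_0)=\infty$. If she has none and all menus have at most one instruction, then the planner fails under every rule.*

**Proof** Let $X_1,X_2,\dots$ be the writing steps and $Y_1,Y_2,\dots$ the reading steps, in order of insertion.

Suppose that Eve can force a win. We keep the plan totally ordered. The **do** steps come first, in the order
$$X_1,Y_1,\ \dots,\ X_j,Y_j,\ X_{j+1},\dots,X_i,$$
and the control steps follow, from newest to oldest.

In Phase 1, we insert the menu chosen by Eve. In Phase 2, we treat the selected flaw $(y,a_e)$ as Adam's choice of $e$, and insert $\mathbf{do}(e)$ at its place in the displayed order. In Phase 3, we insert $\mathbf{ack}(e)$. Each insertion is a reply.

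Since Eve's strategy wins, whenever we insert $Y_j$, the step $X_j$ exists and has the same symbol. It supplies $m_\pi$ and $v_\gamma$ to $Y_j$. The literal $\neg m_{1-\pi}$ comes from $Y_{j-1}$ or from the initial step, and $\neg u$ holds at all **do** steps. Thus **do** steps never have flaws. The plans that arise form a $(3T+1)$-strategy.

For the converse, consider any sequence of replies that ends in a solution. The **do** steps require $\neg u$, the inner control steps make $u$ true, and no operator makes it false. So no control step precedes a **do** step, and Lemma 6 applies. Since the final plan has no flaws, the last menu is empty.

Fix a linearization $<$ of the solution. We show by induction that, for every reading step $Y_j$, the last writing step before it is $X_j$. Let $\pi=j\bmod2$.

The precondition $m_\pi$ of $Y_j$ is supplied by some $X_i$ of parity $\pi$. If $j\le2$, then $i\ge j$ by parity. If $j>2$, then $Y_{j-2}$ negates $m_\pi$, so $X_{j-2}<Y_{j-2}<X_i$, and again $i\ge j$. Hence $X_j<Y_j$.

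Suppose that $X_{j+1}<Y_j$. Since $Y_j$ requires $\neg m_{1-\pi}$, some reading step lies between them. But all earlier reading steps come before $X_j$, by the induction hypothesis. This contradiction completes the induction.

The precondition $v_\gamma$ now shows that the $j$th read has the symbol of the $j$th write. By (Q1) and induction on time, every read in $e_1,e_2,\dots$ finds a nonempty queue with its own symbol in front. The inserted steps therefore describe a play that Eve wins.

If Eve has no winning strategy, Adam can keep the play in positions where she has none. Let the rule, immediately after each **ask** insertion, select the flaw $(y,a_e)$ for Adam's choice $e$, whenever this choice is defined and the flaw is present. A successful branch would describe a play in which Eve defeats this strategy, which is impossible. If menus have at most one instruction, Adam has no choices, so no branch succeeds under any rule. □

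### 4.3 From One Problem to a Whole Domain

Completeness concerns all initial states and goals, most of which have nothing to do with the simulation. We add operators that make all one-operator tests easy, except for one test that retains the full difficulty.

Let $\mathcal D$ be a domain with unit costs, and let $(s_0,G_0)$ be a problem in which all atoms are initially false. The domain $\mathcal D'$ has four more atoms, $p,r,g,d$. We call all atoms other than $p$ and $r$, and their literals, *ordinary*. Let $s^*$ be the state of $\mathcal D'$ in which every atom is false. Let $N$ be the larger of $\lceil3/\epsilon\rceil$ and the number of atoms of $\mathcal D'$. Table 2 gives the operators.

| Operator | Preconditions | Primary effects | Side effects | Cost |
|---|---|---|---|---|
| each $\alpha$ of $\mathcal D$ | those of $\alpha$; $p$ | those of $\alpha$ | those of $\alpha$; $d$ | $N$ |
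| **close** | $G_0$; $p$ | $g$ | $\neg d$ | $N$ |
| **grant** | $p,\ g,\ \neg d$ | $r$ | none | 1 |
| **start** | $s^*$ | $p$ | $r$ | $N$ |
| **set**$^+(l)$, $l$ ordinary | $p,\ r$ | $l$ | none | 1 |
| **set**$^-(l)$, $l$ ordinary | $p,\ \neg r$ | $l$ | none | 1 |

Table 2: The operators of $\mathcal D'$.

**Lemma 8** *Let $V$ be the value of $W(s_0,G_0)$ in $\mathcal D$, possibly $\infty$. The cost increase in $\mathcal D'$ satisfies $V\le C^*\le V+3$.*

**Proof** *Upper bound.* Assume that $V$ is finite. By Theorem 1, it suffices to examine single operators.

The operator **grant** has one effect, which is primary, so it replaces itself. Any other operator except **start** is applied in a state containing $p$ and changes only ordinary atoms. We answer each goal flaw $l$ by **set**$^+(l)$ or **set**$^-(l)$, according to the initial value of $r$. This creates no flaws. The total cost is the number of changed atoms, which is at most the operator's cost.

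The remaining test has the initial state $s^*$. Its goal consists of $p$, $r$, and the negations of all ordinary atoms. We use the plans made of the following parts, in this order:

1. possibly a **start** step;
2. the inner steps of a plan $Q$ from a $V$-strategy for $(s_0,G_0)$;
3. possibly a **close** step;
4. possibly a **grant** step;
5. a sequence of distinct steps **set**$^+(l)$ with $l$ negative.

We require that **grant** be present if **close** is, and that **close** be present if part 2 or part 5 is nonempty. The empty plan has this form. The possible flaws and our replies are as follows.

- For a flaw on $p$, insert **start**.
- For the goal $r$, insert **grant**.
- For the precondition $g$ of **grant**, insert **close**.
- A flaw on a literal of $\mathcal D$ in part 2 or 3 is a flaw of $Q$, with **close** acting as its goal step. Answer it by the $V$-strategy.
- For an ordinary goal $l$, append **set**$^+(l)$. Such a flaw occurs only when **close** is present.

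The preconditions of **start**, the precondition $\neg d$ of **grant**, and the precondition $r$ of the **set** steps always hold. Parts 4 and 5 together cost at most $N$. We thus have a $(V+3)N$-strategy, and $C^*\le V+3$.

*Lower bound.* The problem $(s^*,\{r\})$ is solved by **start**, at cost $N$. It suffices to show that a $k$-strategy for this problem yields a $(k/N)$-strategy for $(s_0,G_0)$. Intuitively, a **set**$^+$ step helps only at the price of another, earlier **grant** step, so the earliest one must do without such help.

Below, "safe" means $k$-safe for $(s^*,\{r\})$. Every state reachable from $s^*$ that contains $p$ also contains $r$. Since a safe plan extends to a solution, it has no **set**$^-$ step.

Call a **grant**, **close**, or **set** step *leading* if it precedes all other steps of these three types. Consider the safe plans that have a leading **grant** step and no **start** step. A safe reply to the flaw of the empty plan is one of them. Since their cost is bounded, we may choose one, $P$, with the greatest number of **grant** steps. Let $\rho$ be its leading step. We claim:

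(∗) *No safe extension of $P$ without a **start** step has a leading **set** step.*

Indeed, if $y$ were such a step, then $(y,r)$ would fail in every linearization. A safe reply would insert a new **grant** step before $y$. This step would be leading, contrary to the choice of $P$.

If $(\rho,\neg d)$ is a flaw, replace $P$ by a safe reply to it. Only **set** operators have the primary effect $\neg d$, so by (∗) this reply adds no step. No inner step with the effect $\neg d$ precedes $\rho$. By Lemma 1, all steps with the effect $d$ therefore follow $\rho$. Hence $\rho$ precedes all other inner steps.

Now $(\rho,g)$ fails in every linearization. By (∗), a safe reply $P'$ inserts a **close** step $\kappa$ before $\rho$.

Consider all safe extensions of $P'$ whose additional steps are operators of $\mathcal D$ preceding $\kappa$. In each of them, the steps up to $\kappa$, restricted to the atoms of $\mathcal D$, form a plan for $(s_0,G_0)$ with $\kappa$ as the goal step. We call this plan the *projection*. Its cost in $\mathcal D$ is at most $k/N$, and the projection of $P'$ is empty.

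All remaining steps follow $\kappa$. So a precondition in the projection is a flaw exactly when it is a flaw in the extension. A safe reply to such a flaw can insert only a **set** step or an operator of $\mathcal D$, and must place it before $\kappa$. The first possibility is excluded by (∗). The reply is therefore again one of our extensions, and its projection is a reply in $\mathcal D$. Thus the projections form a $(k/N)$-strategy. □

**Lemma 9** *The domain $\mathcal D'$ is $\epsilon$-justified.*

**Proof** Take a nonempty, totally ordered, optimal solution. The operator **start** can occur only as its first inner step.

Replace each operator of $\mathcal D$ and each **close** step by **set** steps, one for each effect, using the version that matches the current value of $r$. The cost does not increase. If **start** is present, insert **set**$^+(g)$, **grant**, **set**$^+(\neg g)$ immediately after it. These steps are applicable and restore the state. They add $3\le\epsilon N$ to the cost, and in this case the optimum is at least $N$.

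Every inner step except **start** now has a single effect, which is primary. Delete, one at a time, any such step whose effect supplies no precondition. Each deletion leaves a solution, and at the end all these steps are justified.

Suppose that **start** is present and unjustified. Then no step requires $p$, so there are no other inner steps and the goal does not contain $p$. The goal does not contain $r$ either, since otherwise the last **grant** step would never have been deleted. Hence the goal already holds in $s^*$, which contradicts the optimality of a nonempty solution. □

### 4.4 Proof of Theorem 2

**Individual problems.** Apply Sections 4.1 and 4.2 to a deterministic machine that accepts whenever it halts. By Lemma 7, the planner succeeds under every rule if the machine halts, and fails under every rule otherwise.

**Completeness.** Apply Section 4.3 to the same problem. By Theorem 1 and Lemma 8, the planner is complete in $\mathcal D'$ exactly when the machine halts.

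For each integer $C$, Theorem 1 and Lemma 5 let us decide whether $C^*\le C$. Trying $C=1,2,\dots$ shows that completeness is recursively enumerable. A computable bound on the finite values of $C^*$ would let us stop this process, and so would decide halting.

**Cost increase.** For the upper bounds, enumerate the pairs $(s,\alpha)$ and apply Lemma 5 with $k=C\cdot\mathit{cost}(\alpha)$. The parameter $n$ is at most exponential for binary numbers and polynomial for unary numbers.

For the lower bounds, recall that alternating polynomial time equals PSPACE, and alternating time $2^{\mathrm{poly}}$ equals EXPSPACE [Chandra *et al.*, 1981]. Given such a machine and an input, construct $\mathcal D'$ and compute a bound $T$ on the number of instructions that Eve needs if the machine accepts. By Lemmas 7 and 8, $C^*\le3T+4$ if the machine accepts, and $C^*=\infty$ otherwise.

The domain and its costs have polynomial size, even in unary. The number $3T+4$ has polynomial length in unary in the first case, and in binary in the second.

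By Lemma 9, all the constructed domains $\mathcal D'$ are $\epsilon$-justified. □

## 5 Learning Primary Effects

The learner of Fink and Yang promotes a side effect whenever a one-operator test fails. With replacing strategies as the test, the same method gives a guarantee for the planner under every rule.

Fix an initial selection of primary effects, an order of the side effects of each operator, and an allowed cost increase $C_u\ge1$. The learner receives independent random solvable problems, each with an optimal totally ordered solution. It considers every application of an operator $\alpha$ to a state $s$ in these solutions. While $W(s,\alpha(s))>C_u\cdot\mathit{cost}(\alpha)$, it promotes the next side effect of $\alpha$.

**Corollary 1** *Suppose that the domain has $L$ operators, each with at most $E$ effects, and that the learner receives*
$$m\ge\frac1{\epsilon_u}\left(L\ln(E+1)+\ln\frac1{\delta_u}\right)$$
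*examples. With probability at least $1-\delta_u$, the learned selection satisfies $W(s,G)\le C_u\cdot\mathit{opt}(s,G)$ on a set of problems of probability at least $1-\epsilon_u$.*

**Proof** If all effects of $\alpha$ are primary, inserting $\alpha$ answers any flaw of the empty plan for $(s,\alpha(s))$ and solves this problem. So each loop terminates. Promotions preserve all strategies. By (2), the final selection therefore meets the bound on every example.

The rest is the standard counting argument [Blumer *et al.*, 1987]. The output is one of at most $(E+1)^L$ selections. A selection with error above $\epsilon_u$ meets the bound on all examples with probability at most $e^{-\epsilon_u m}$, and $(E+1)^Le^{-\epsilon_u m}\le\delta_u$. □

## 6 Conclusions

We have characterized when Prim-TWEAK is complete under every subgoal order, and how costly its solutions can be.

**The condition**
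The existence of justified plans does not ensure that the planner finds a solution. Replacing strategies do ensure it. They compose, so one test for each state and operator determines both completeness and the exact cost increase.

**Its complexity**
Each test takes polynomial time when replacements have bounded size. The full condition is PSPACE-complete or EXPSPACE-complete when a cost bound is given, and undecidable without one.

Our results concern ground operators and guarantees that hold for all selection rules. A particular rule may succeed in a domain that fails our condition, and we do not characterize the domains where this happens.
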